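# Optimal weights in non-uniform Berry–Esseen theorems with slowly growing variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-dependent expanding maps and uniformly elliptic Markov chains, the error in the central limit theorem at a point $x$ is known to be $O(\sigma_n^{-1}(1+|x|)^{-s})$ for every $s$, however slowly the variance $\sigma_n^2$ diverges. We find the true decay in $x$, up to a constant in the exponent, in the worst case over bounded sequences of observables. It depends on smoothness and dimension. For $C^r$ observables and any uniformly expanding sequence of maps of $\mathbb T^d$ bounded in $C^{r+1}$, the optimal bound is $\sigma_n^{-1}\exp(-c|x|^{(d+2r)/(d+r)})$. For uniformly analytic maps and observables it is $\sigma_n^{-1}\exp(-cx^2/\ln^d(e+|x|))$, so Gaussian decay fails even then. We also treat Gibbs measures on mixing subshifts, Hölder observables of smooth area-preserving Anosov maps of $\mathbb T^2$, and uniformly elliptic chains.

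## 1. Introduction

### 1.1. Non-uniform Berry–Esseen theorems

Consider centered sums $S_n=\sum_{j<n}(f_j(X_j)-\mathbb Ef_j(X_j))$. Write $\sigma_n=\|S_n\|_{L^2}$, $W_n=S_n/\sigma_n$ and $F_n(x)=\mathbb P(W_n\le x)$, and let $\Phi$ be the standard normal distribution function. Estimates of the form
$$|F_n(x)-\Phi(x)|\le C_s\sigma_n^{-1}(1+|x|)^{-s}\tag{1.1}$$
go back to Nagaev [N] for independent summands. Hafouta [H] derived (1.1) from bounds on the logarithm of the characteristic function. Using [DH1], he obtained every power $s$ for bounded functionals of uniformly elliptic inhomogeneous Markov chains, assuming only that $\sigma_n\to\infty$. Dolgopyat and Hafouta [DH2] proved the same for sequences of expanding maps and for subshifts. To our knowledge, these are the best weights known for such systems without a condition on variance growth. For stationary sequences with linearly growing variance, sharp non-uniform and Cramér-type estimates are due to Jirak [J1, J2].

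Since every power is allowed in (1.1), one may ask what the actual decay in $x$ is. For the systems studied here it is Gaussian when the variance grows linearly (Remark 6). For slower growth, concentration inequalities such as [CG] do not answer the question, because they involve the Lipschitz constants of the $f_j$ in place of the variance.

### 1.2. Main results: optimal weights

**1. Definition.** A function $\Omega:[0,\infty)\to[0,\infty)$ is *admissible* for $(S_n)$ if there is $C$ such that
$$|F_n(x)-\Phi(x)|\le C\sigma_n^{-1}e^{-\Omega(|x|)}$$
for all $x$ and all $n$ with $\sigma_n\ge1$. A function $\omega$ is the *optimal exponent* of a class of sequences if:

(a) for each member of the class, $c\omega$ is admissible for some $c>0$;

(b) every $\Omega$ with $\limsup_{x\to\infty}\Omega(x)/\omega(x)=\infty$ fails to be admissible for some member.

Unless stated otherwise, the process $(X_j)$ is fixed, and the class consists of all sequences $(f_j)$ that are bounded in a given norm and satisfy $\sigma_n\to\infty$. We obtain the following optimal exponents.

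| System | Observables | $\omega(x)$ | Theorem |
|---|---|---|---|
| Uniformly expanding maps of $\mathbb T^d$, bounded in $C^{r+1}$ | $C^r$, $r>0$ | $x^{(d+2r)/(d+r)}$ | 17 |
| The same, uniformly analytic | analytic in a fixed strip | $x^2/\ln^d(e+x)$ | 17 |
| The same, $d=1$, bounded in $C^2$ | bounded variation | $x$ | 17 |
| Smooth area-preserving Anosov map of $\mathbb T^2$ | $r$-Hölder, $r\le1$ | $x^{(2+2r)/(2+r)}$ | 16 |
| Mixing one-sided subshift, Lipschitz potential | Lipschitz | $x^{(a+2)/(a+1)}$ | 15 |

In the last row, $a$ is given by an ergodic optimization problem. For bounded functionals of uniformly elliptic chains, $cx\ln(1+x)$ is admissible, and this is optimal already for i.i.d. uniform variables (Theorem 19).

The failure of Gaussian decay does not require very slow growth. Let $q$ be the power in the first row, and impose $\liminf\sigma_n^2/n^\kappa>0$ with $0<\kappa<1$. Then the optimal power $q_\kappa$ satisfies $1/q_\kappa=\kappa/2+(1-\kappa)/q$ (Theorem 18).

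The worst observables are low, narrow bumps that follow a single orbit, and smoothness limits how narrow a bump of given height can be. The main step, Proposition 9, turns this restriction into a bound on the Laplace transform of $S_n$ on the whole real line, in terms of the true variance. The exponents $x$ and $x\ln(1+x)$ are those of the classical Bernstein and Bennett inequalities [Be], and are included for comparison.

We use several known tools: the martingale-coboundary decomposition [Go, CR], Cramér's change of measure [SS], and Hölder's inequality over weakly dependent classes of indices [Ja]. The recursion in §3.4 is in the spirit of Heinrich's factorization [He].

## 2. Main abstract result

Fix $n$, and let $X_0,\dots,X_n$ be random elements with laws $\mu_j$. Put $\mathcal F_j=\sigma(X_j,\dots,X_n)$, and let $\mathcal F_j$ be trivial for $j>n$. We suppose that there are Markov operators $P_j$ with
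$$\mathbb E[g(X_j)\mid\mathcal F_{j+1}]=P_jg(X_{j+1})$$
for bounded measurable $g$. This covers orbits of maps, and Markov chains read backwards. Write $P_j^k=P_{j+k-1}\cdots P_j$.

Let $B_j$ be Banach algebras of bounded measurable complex functions with $\|1\|=1$ and $\sup|g|\le\|g\|$. Let $f_j\in B_j$ be real, and put $\bar f_j=f_j-\mu_j(f_j)$. Fix $A\ge2$ and $\delta\in(0,1)$.

**2. Assumption.** We have $P_jB_j\subset B_{j+1}$, $\|f_j\|\le A$ and
$$\|P_j^kg-\mu_j(g)\|\le A\delta^k\|g\|\qquad(g\in B_j,\ 1\le k\le n-j).\tag{2.1}$$
The variable $S_n$ is centered, and $|S_n-\sum_{j<n}\bar f_j(X_j)|\le A$.

Define $u_0=0$, $u_{j+1}=P_j(\bar f_j+u_j)$ and
$$\xi_j=\bar f_j(X_j)+u_j(X_j)-u_{j+1}(X_{j+1}),\qquad h_j=\|\xi_j\|_{L^\infty},\qquad v_j=\mathbb E\xi_j^2.$$
Then $\xi_j$ is $\mathcal F_j$-measurable and $\mathbb E[\xi_j\mid\mathcal F_{j+1}]=0$. Also $\mathbb E[\xi_j^2\mid\mathcal F_{j+1}]=w_j(X_{j+1})$, where $w_j=P_j((\bar f_j+u_j)^2)-u_{j+1}^2$.

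Smoothness enters through the following interpolation property.

**3. Assumption.** There is a nondecreasing $D:[0,\infty)\to[1,\infty)$ with $D(2t)\le AD(t)$ such that, whenever $h_j>0$,
$$h_j^2\le A\,D(1/h_j)\,v_j\qquad\text{and}\qquad\|w_j\|\le A\,D(1/h_j)^A\,v_j.$$

For elliptic chains we use a different condition.

**4. Assumption.** For some integer $1\le k\le A$ and all $j$, we have $\mathbb E[\xi_j^2\mid\mathcal F_{j+k}]\le Av_j$.

For a nondecreasing $D:[0,\infty)\to[1,\infty]$ that is finite near $0$, set
$$I(u)=\sup_{\lambda\ge0}\big(\lambda u-\lambda^2D(\lambda)\big),\qquad u\ge0.\tag{2.2}$$
The function $I$ is nondecreasing, positive for $u>0$, and at most $u^2/4$. Replacing $\lambda$ by $t\lambda$ gives
$$I(tu)\ge t^2I(u)\qquad(0\le t\le1).\tag{2.3}$$

**5. Theorem.** *Let Assumption 2 hold and let $\sigma_n\ge1$. Choose $D$ in one of the following ways:*

*(i) $D=1$ on $[0,1]$ and $D=\infty$ elsewhere;*

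*(ii) $D$ is a function for which Assumption 3 holds;*

*(iii) $D(t)=e^t$, provided that Assumption 4 holds.*

*Then there are $C,c>0$, depending only on $A,\delta,D$, such that for all $x\in\mathbb R$,*
$$|F_n(x)-\Phi(x)|\le C\sigma_n^{-1}\exp\big(-c\,\sigma_n^2\,I(|x|/\sigma_n)\big)\le C\sigma_n^{-1}e^{-cI(|x|)}.\tag{2.4}$$

**6. Remark.** In case (i), $I(u)\asymp\min(u^2,u)$. If $\lambda D(\lambda)=u/2$, then $\lambda u/2\le I(u)\le2\lambda u$. Hence:

- $D(t)=(1+t)^a$ gives $I(u)\asymp\min(u^2,u^{(a+2)/(a+1)})$;
- $D(t)=\ln^d(e+t)$ gives $I(u)\asymp u^2/\ln^d(e+u)$;
- $D(t)=e^t$ gives $I(u)\asymp u\ln(1+u)$.

If $\sigma_n^2\ge cn$, then $|W_n|\le C\sigma_n$, and case (i) already gives the bound $C\sigma_n^{-1}e^{-cx^2}$.

### 2.1. Gaussian estimates for rapidly growing functions

**7. Corollary.** *In the setting of Theorem 5, let $Z$ be standard normal and let $H$ be locally absolutely continuous. If the integral below is finite, then*
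$$|\mathbb EH(W_n)-\mathbb EH(Z)|\le C\sigma_n^{-1}\int|H'(x)|e^{-cI(|x|)}\,dx.$$

*Proof.* We may take $c\le1$, so that the Gaussian tails are at most $e^{-cI(|x|)}$. By Fubini's theorem, the difference of expectations is $\int H'(\Phi-F_n)\,dx$. Apply (2.4). ∎

## 3. Proof of Theorem 5

In this section, constants depend only on $A,\delta,D$.

### 3.1. Reduction to a martingale

By (2.1), $u_j=\sum_{i<j}P_i^{j-i}\bar f_i$ satisfies $\|u_j\|\le C$. Hence $h_j\le C$. Put $M=\sum_{j<n}\xi_j$ and $V=s^2=\sum_{j<n}v_j=\mathbb EM^2$. Telescoping gives a constant $K\ge1$ with
$$|S_n-M|\le K,\qquad|\sigma_n-s|\le K.\tag{3.1}$$

### 3.2. Two estimates on the Laplace transform

We state the two main estimates now and prove them in §3.4 and §3.5.

**8. Proposition.** *Under Assumption 2 there is $r_0>0$ such that $\mathbb Ee^{zM}\ne0$ for complex $|z|\le r_0$. On this disc, the analytic logarithm that vanishes at $0$ satisfies $|\ln\mathbb Ee^{zM}|\le C|z|^2V$.*

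**9. Proposition.** *In each case of Theorem 5, after enlarging $K$,*
$$\ln\mathbb Ee^{\lambda M}\le KV\lambda^2D(K|\lambda|)\qquad(\lambda\in\mathbb R).$$

### 3.3. Proof of Theorem 5 from Propositions 8 and 9

**10. Lemma.** *There is $\eta>0$ such that, for $s\ge1$ and $|y|\le3\eta s$,*
$$|\mathbb P(M\le sy)-\Phi(y)|\le Cs^{-1}e^{-y^2/4}.$$

*Proof.* Let $W=M/s$ and $\Lambda(z)=\ln\mathbb Ee^{zW}-z^2/2$. Then $\Lambda(0)=\Lambda'(0)=\Lambda''(0)=0$. Proposition 8 and Cauchy's estimate give $|\Lambda'''(z)|\le C/s$ for $|z|\le r_0s/2$.

Let $0\le y\le3\eta s$ and $d\mathbb Q=e^{yW}d\mathbb P/\mathbb Ee^{yW}$. Under $\mathbb Q$, the variable $W-y-\Lambda'(y)$ has characteristic function $e^{-t^2/2+R(t)}$, where $R(t)=\Lambda(y+it)-\Lambda(y)-it\Lambda'(y)$. For small $\eta$,
$$|R(t)|\le Ct^2(y+|t|)/s\le t^2/4\qquad(|t|\le\eta s).$$
By Esseen's smoothing inequality, its Kolmogorov distance from $\Phi$ is at most
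$$C\int_{|t|\le\eta s}\frac{|R(t)|}{|t|}e^{-t^2/4}\,dt+\frac Cs\le\frac{C(1+y)}s.$$
Since $|\Lambda'(y)|\le Cy^2/s$, the corresponding distance for $W-y$ is at most $C(1+y^2)/s$.

The function $G(t)=e^{-yt}1_{t>0}$ has total variation at most $2$, and
$$\mathbb P(W>y)=e^{-y^2/2+\Lambda(y)}\,\mathbb E_{\mathbb Q}G(W-y),\qquad1-\Phi(y)=e^{-y^2/2}\,\mathbb EG(Z).$$
As $|\Lambda(y)|\le Cy^3/s\le y^2/8$ for small $\eta$, these two numbers differ by at most $Cs^{-1}(1+y^3)e^{-3y^2/8}$. The same proof applies to $\mathbb P(-W\ge y)$. ∎

*Proof of Theorem 5.* Write $\sigma=\sigma_n$ and $E(x)=\sigma^2I(|x|/\sigma)$. Then $I(|x|)\le E(x)\le x^2/4$, by (2.3).

By (3.1), $V\le C\sigma^2$. Thus Proposition 9 holds with $\sigma^2$ in place of $V$ and a larger $K$. Chernoff's bound gives
$$\mathbb P(\pm M\ge y)\le\exp\big(-K^{-1}\sigma^2I(y/\sigma^2)\big)\qquad(y\ge0).$$
For $|x|\ge2K$, take $y=\sigma|x|/2$ and use (3.1) and (2.3). We obtain
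$$|F_n(x)-\Phi(x)|\le Ce^{-2cE(x)},$$
and this also holds trivially for $|x|<2K$. It proves (2.4) when $\sigma$ is bounded. It also proves (2.4) when $|x|\ge\eta\sigma$, because then $e^{-cE(x)}\le e^{-c\sigma^2I(\eta)}\le C/\sigma$.

Finally, let $\sigma$ be large and $|x|\le\eta\sigma$. Put $y_\pm=(\sigma x\pm K)/s$. By (3.1),
$$\mathbb P(M\le sy_-)\le F_n(x)\le\mathbb P(M\le sy_+),\qquad|y_\pm-x|\le C(1+|x|)/\sigma,$$
and $|y_\pm|\le3\eta s$. Lemma 10 and the mean value theorem give $|F_n(x)-\Phi(x)|\le C\sigma^{-1}e^{-x^2/8}$. ∎

### 3.4. Proof of Proposition 8

For $|z|\le1$, define
$$L_jg=e^{-zu_{j+1}}P_j\big(e^{z(\bar f_j+u_j)}g\big),\qquad R_jg=L_jg-\mu_{j+1}(L_jg).$$
Then $L_jg(X_{j+1})=\mathbb E[e^{z\xi_j}g(X_j)\mid\mathcal F_{j+1}]$. The operator $L_j-P_j$ has norm at most $C|z|$, both from $B_j$ to $B_{j+1}$ and from $L^1(\mu_j)$ to $L^1(\mu_{j+1})$. For $i<j$, put $\chi_{ij}=R_{j-1}\cdots R_i1$. We first bound these functions in $L^2$.

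Fix $k$ with $A\delta^k\le1/4$. At $z=0$ we have $R_{j+k-1}\cdots R_j=P_j^k-\mu_j$. Hence, for small $|z|$, every product of $k$ consecutive $R_j$ has norm at most $1/2$. So there is $\rho\in(0,1)$ with
$$\sup|\chi_{ij}|\le C\rho^{5(j-i)}.$$

By the martingale property, $\|L_i1-1\|_{L^1}\le C|z|^2v_i$. On functions of mean zero, $R_j$ has $L^1$ norm at most $1+C|z|$, which is at most $\rho^{-1}$ for small $|z|$. Therefore $\|\chi_{ij}\|_{L^1}\le C|z|^2\rho^{-(j-i)}v_i$. Combining the two bounds,
$$\|\chi_{ij}\|_{L^2}\le C|z|\rho^{2(j-i)}\sqrt{v_i}.\tag{3.2}$$

Let $\phi_j=L_{j-1}\cdots L_01$ and $Z_j=\mu_j(\phi_j)=\mathbb Ee^{z(\xi_0+\dots+\xi_{j-1})}$. Since $\phi_{j+1}=Z_{j+1}+R_j\phi_j$, induction gives $\phi_j=Z_j+\sum_{i<j}Z_i\chi_{ij}$. Consequently,
$$Z_{j+1}-Z_j=\mathbb E[(e^{z\xi_j}-1)\phi_j(X_j)]=\sum_{i\le j}a_{ij}Z_i,$$
where $a_{jj}=\mathbb Ee^{z\xi_j}-1$ and $a_{ij}=\mathbb E[(e^{z\xi_j}-1)\chi_{ij}(X_j)]$ for $i<j$. By $\mathbb E\xi_j=0$, (3.2) and the Cauchy–Schwarz inequality,
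$$|a_{ij}|\le C|z|^2\rho^{2(j-i)}\sqrt{v_iv_j}\qquad(i\le j).$$

Suppose inductively that $|Z_{i+1}/Z_i-1|\le1-\rho$ for all $i<j$. Then $Z_j\ne0$ and $|Z_i/Z_j|\le\rho^{-(j-i)}$. Thus
$$|Z_{j+1}/Z_j-1|\le C|z|^2\sum_{i\le j}\rho^{j-i}\sqrt{v_iv_j}.$$
Since $v_i\le C$, the right side is at most $1-\rho$ when $|z|\le r_0$ and $r_0$ is small. This closes the induction. Summing the principal logarithms of the ratios, and using $2\sqrt{v_iv_j}\le v_i+v_j$, proves the proposition. ∎

### 3.5. Proof of Proposition 9

Case (i) follows from Proposition 8.

In case (iii), the inequality $e^t\le1+t+t^2e^{|t|}$ gives
$$\mathbb E[e^{k\lambda\xi_j}\mid\mathcal F_{j+k}]\le\exp\big(C\lambda^2e^{C|\lambda|}v_j\big).$$
Apply this successively along each residue class modulo $k$, starting with the smallest index. Hölder's inequality over the $k$ classes then gives the result.

We turn to case (ii). By symmetry, let $\lambda>0$. Let $\varepsilon\in(0,1/4]$ be a constant to be chosen below, and put $D_*=D(\lambda/\varepsilon)$. Discard the indices with $h_j=0$, and split the others into
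$$J_0=\{j:\lambda h_j>\varepsilon\},\qquad J_l=\{j:\varepsilon2^{-l}<\lambda h_j\le\varepsilon2^{1-l}\}\quad(l\ge1).$$

**Large differences.** For $j\in J_0$, Assumption 3 gives
$$\lambda|\xi_j|\le\varepsilon^{-1}\lambda^2h_j^2\le A\varepsilon^{-1}\lambda^2D_*v_j.\tag{3.3}$$

**Passing to the quadratic variation.** Let $M'=\sum_{j\notin J_0}\xi_j$ and $Q=\sum_{j\notin J_0}\xi_j^2$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$,
$$\mathbb Ee^{2\lambda M'-4\lambda^2Q}\le\mathbb E\prod_{j\notin J_0}(1+2\lambda\xi_j)=1.$$
By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\lambda M'}\le\big(\mathbb Ee^{4\lambda^2Q}\big)^{1/2}.\tag{3.4}$$

**A mixing time for each scale.** For $j\in J_l$ with $l\ge1$, we have $D(1/h_j)\le A^lD_*$. By (2.1) and Assumption 3, for $k\ge2$,
$$\mathbb E[\xi_j^2\mid\mathcal F_{j+k}]\le v_j+A\delta^{k-1}\|w_j\|\le v_j\big(1+A^2\delta^{k-1}(A^lD_*)^A\big).$$
Hence there are integers $2\le k_l\le C_0(l+\ln D_*)$, with $C_0=C_0(A,\delta)$, such that
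$$\mathbb E[\xi_j^2\mid\mathcal F_{j+k_l}]\le2v_j\qquad(j\in J_l).$$

Choose $\varepsilon$ so that $16\varepsilon^2C_0\le1$, and set $t_l=4\lambda^22^lk_l$. For $j\in J_l$,
$$t_l\xi_j^2\le16\varepsilon^22^{-l}k_l\le1+\ln D_*.$$
Since $e^y\le1+ye^y$ for $y\ge0$, it follows that
$$\mathbb E\big[e^{t_l\xi_j^2}\mid\mathcal F_{j+k_l}\big]\le\exp(2e\,t_lD_*v_j).\tag{3.5}$$

**Combining the scales.** Split $J_l$ into its $k_l$ residue classes $J_{l,i}$ modulo $k_l$. Give each class the Hölder exponent $2^lk_l$. The reciprocals of all these exponents sum to $1$. Applying (3.5) successively along each class, we get
$$\ln\mathbb Ee^{4\lambda^2Q}\le\sum_{l,i}\frac1{2^lk_l}\ln\mathbb E\exp\Big(t_l\sum_{j\in J_{l,i}}\xi_j^2\Big)\le8e\,\lambda^2D_*V.$$
Together with (3.3) and (3.4), this gives $\ln\mathbb Ee^{\lambda M}\le(A/\varepsilon+4e)V\lambda^2D(\lambda/\varepsilon)$. ∎

## 4. A general scheme for lower bounds

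In this section $(X_j)_{j\ge0}$ is any process, $S_n$ is as in §1.1, and $\|\cdot\|_*$ is a norm that dominates the supremum norm. Let $I$ be of the form (2.2), with $I(u)=o(u^2)$ as $u\to\infty$.

**11. Lemma.** *Let $K\ge1$ and $\rho\in(0,1)$. Suppose that random variables $Y_j\in[0,1]$ satisfy*
$$\mathbb EY_j\le Kp_j,\qquad\mathbb EY_j^2\ge p_j/K,\qquad|\operatorname{Cov}(Y_i,Y_j)|\le K\rho^{|i-j|}\sqrt{p_ip_j}.\tag{4.1}$$
*If $\bar p=\sup p_j$ is small in terms of $K$ and $\rho$, then $\operatorname{Var}(\sum t_jY_j)\asymp\sum t_j^2p_j$ for all finite sums with $t_j\ge0$.*

*Proof.* The upper bound follows from the covariance estimate. For the lower bound, note that $\operatorname{Var}Y_j\ge p_j/(2K)$. Since $Y_j\ge0$, we also have $\operatorname{Cov}(Y_i,Y_j)\ge-K^2p_ip_j$. Taking the geometric mean with (4.1),
$$\operatorname{Cov}(Y_i,Y_j)\ge-K^{3/2}\bar p^{1/2}\rho^{|i-j|/2}\sqrt{p_ip_j}.$$
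So the off-diagonal terms contribute at least $-C\bar p^{1/2}\sum t_j^2p_j$. ∎

**12. Assumption.** There are $K\ge1$ and $\rho\in(0,1)$ with the following properties.

(a) For every large $u$ there are $h,p\in(0,1]$, with $1/(hp)\asymp u$ and $p\to0$ as $u\to\infty$, and functions $0\le b_j\le1$ with $\|hb_j\|_*\le1$. The variables $Y_j=b_j(X_j)$ satisfy (4.1) with $p_j=p$. For all $m\ge0$ and $\ell\ge1/(h^2p)$,
$$\mathbb P\big(Y_j\ge\tfrac12\text{ for }m\le j<m+\ell\big)\ge\exp\big(-K\ell h^2p\,I(u)\big).\tag{4.2}$$

(b) Whenever $\sup_j\|f_j\|_*\le1$, we have $\sigma_m\le\sigma_n+K$ for $m\le n$.

In our dynamical examples the $\xi_j$ do not depend on $n$, so (b) follows from (3.1). Also, since $p\ge1/\ell$, condition (4.2) holds as soon as
$$I(u)\asymp1/(h^2p)\quad\text{and the probability in (4.2) is at least }cpe^{-C\ell}.\tag{4.3}$$

**13. Proposition.** *Let Assumption 12 hold.*

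*(i) For $s\ge1$ and sufficiently large $x/s$, there are $n$ and observables with $\|f_j\|_*\le1$ such that $\sigma_n\asymp s$ and*
$$|F_n(x)-\Phi(x)|\ge\tfrac12\exp\big(-Cs^2I(x/s)\big).$$

*(ii) If $\limsup_{x\to\infty}\Omega(x)/I(x)=\infty$, then $\Omega$ is not admissible for some sequence with $\|f_j\|_*\le1$ and $\sigma_n\to\infty$.*

*Proof.* Let $x\ge s\ge1$ and $m\ge0$. Take $u=Lx/s$ with a large constant $L$. Put $\ell=\lceil s^2/(h^2p)\rceil$ and
$$S=h\sum_{m\le j<m+\ell}(Y_j-\mathbb EY_j).$$
Lemma 11 gives $\|S\|_{L^2}\asymp s$, with constants independent of $L$. On the event in (4.2), $S\ge\ell h/4\ge cs^2u=cLsx$. Fixing $L$ large and using (2.3), we obtain
$$\mathbb P\big(S>4x\|S\|_{L^2}\big)\ge\exp\big(-C_1s^2I(x/s)\big).\tag{4.4}$$
For large $x/s$, the tail $1-\Phi(x)\le\frac12e^{-x^2/2}$ is at most half of the right side. Taking $m=0$ proves (i).

For (ii) we join such blocks together. Suppose that $f_0,\dots,f_{m-1}$ have been chosen before stage $k$, so that $|S_m|\le2m$. Fix $s$ so large that the construction always gives $\|S\|_{L^2}\ge4m+2k$. Then choose $x$, with $x/s$ large, such that $\Omega(x)\ge C_1s^2I(x)+k$. Set $f_j=hb_j$ for $m\le j<n:=m+\ell$.

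Then $k\le\sigma_n\le\frac32\|S\|_{L^2}$, and the event in (4.4) implies $W_n>x$. Therefore
$$\sigma_ne^{\Omega(x)}|F_n(x)-\Phi(x)|\ge e^k/2.$$
So $\Omega$ is not admissible for the resulting sequence. Finally, $\sigma_n\to\infty$ by Assumption 12(b). ∎

Thus, to show that $\omega$ is an optimal exponent, it suffices to verify the hypotheses of Theorem 5 and Assumption 12 for a function $I$ with $I\asymp\omega$ at infinity. Part (i) then shows that the dependence on $\sigma_n$ in the exponent of (2.4) is sharp as well.

## 5. Examples with stationary dynamics

### 5.1. Subshifts of finite type

Let $T$ be a topologically mixing one-sided subshift of finite type on at least two symbols. Let $\mu$ be the Gibbs measure of a Hölder potential $\varphi$ with pressure $\mathrm P(\varphi)$, and let $X_j=T^jX_0$ with $X_0\sim\mu$. The Gibbs property [Bo] states that
$$\mu[x_0\dots x_{N-1}]\asymp\exp\Big(\sum_{i<N}\varphi(T^ix)-N\mathrm P(\varphi)\Big).$$
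It implies that, for some $\gamma<1$ and all admissible words,
$$\mu[\mathbf w\mathbf w']\asymp\mu[\mathbf w]\mu[\mathbf w'],\qquad\mu[\mathbf w]\le C\gamma^{|\mathbf w|}.\tag{5.1}$$

For $a>0$, let $|g|_a$ be the least constant such that $|g(x)-g(y)|\le|g|_a\,\mu[\mathbf w]^{1/a}$ for all words $\mathbf w$, including the empty one, and all $x,y\in[\mathbf w]$. The norm $\sup|g|+|g|_a$ defines a Banach algebra $\mathcal H_a$ of Hölder functions.

**14. Lemma.** *If $\varphi\in\mathcal H_a$ and $(f_j)$ is bounded in $\mathcal H_a$, then Assumptions 2 and 3 hold, uniformly in $n$, with $B_j=\mathcal H_a$ and $D(t)=(1+t)^a$.*

*Proof.* Let $x,y\in[\mathbf w]$ with $\mathbf w$ nonempty. By (5.1), the Birkhoff sums of $\varphi$ of length $k$ at corresponding $T^k$-preimages of $x$ and $y$ differ by at most $C\mu[\mathbf w]^{1/a}$. Hence the positive eigenfunction $\lim_ke^{-k\mathrm P(\varphi)}\mathcal L_\varphi^k1$ of the Ruelle operator has its logarithm in $\mathcal H_a$.

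We may therefore normalize $\varphi$ within $\mathcal H_a$ so that $P=\mathcal L_\varphi$ fixes the constants. The same distortion estimate gives
$$|P^kg|_a\le C\gamma^{k/a}|g|_a+C\sup|g|.$$
By the Ruelle–Perron–Frobenius theorem [PP], $\sup|P^kg-\mu(g)|\le C\delta_1^k\|g\|$ for some $\delta_1<1$. Applying the displayed inequality to $P^kg-\mu(g)$ gives (2.1).

Now $\xi_j=g_j(X_j)$, where $g_j=\bar f_j+u_j-u_{j+1}\circ T$ satisfies $\|g_j\|\le C_2$. Take a point where $|g_j|=h_j>0$, and let $\mathbf w$ be its shortest initial word with $C_2\mu[\mathbf w]^{1/a}\le h_j/2$. Then $|g_j|\ge h_j/2$ on $[\mathbf w]$. By minimality and (5.1), $\mu[\mathbf w]\ge ch_j^a$. Hence $v_j\ge ch_j^{2+a}$. Since $\|w_j\|\le C$, both inequalities in Assumption 3 follow. ∎

Fix $\theta\in(0,1)$, and use the metric $\theta^{\min\{i:\,x_i\ne y_i\}}$. Put
$$\beta=\max_\nu\Big(\mathrm P(\varphi)-\int\varphi\,d\nu\Big),\qquad a=\frac\beta{\ln(1/\theta)},$$
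where $\nu$ ranges over the $T$-invariant probability measures.

**15. Theorem.** *If $\varphi$ is Lipschitz, then the optimal exponent for Lipschitz observables is $x^{(a+2)/(a+1)}$.*

*Proof.* The Mañé–Conze–Guivarc'h lemma (see [Je]) gives a continuous $\psi$ with $\mathrm P(\varphi)-\varphi\le\beta+\psi\circ T-\psi$. Equality holds on the support of any measure attaining $\beta$. Fix a point $y$ in such a support. By the Gibbs property,
$$\mu[\mathbf w]\ge ce^{-\beta|\mathbf w|}\ \text{ for all admissible }\mathbf w,\qquad\mu[y_j\dots y_{j+N-1}]\asymp e^{-\beta N}.\tag{5.2}$$
In particular, $\beta>0$ and $\theta^{|\mathbf w|}\le C\mu[\mathbf w]^{1/a}$. So the Lipschitz functions embed in $\mathcal H_a$, and Lemma 14 gives the upper bound.

For Assumption 12, let $b_j$ be the indicator of $[y_j\dots y_{j+N-1}]$, and put $p=e^{-\beta N}$ and $h=\theta^N/2$. Choose $N$ so that $u\asymp1/(hp)\asymp\theta^{-(1+a)N}$. Then $1/(h^2p)\asymp u^{(a+2)/(a+1)}$. The event in (4.2) is a cylinder of length $N+\ell-1$ along $y$, so (4.3) holds.

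It remains to check the covariance bound in (4.1). Let $L\ge1$ be a large constant. For $k\le LN$, (5.1) and (5.2) show that both $\mathbb EY_jY_{j+k}$ and $\mathbb EY_j\,\mathbb EY_{j+k}$ are at most
$$Cp\,e^{-\beta\min(k,N)}\le Cp\,e^{-\beta k/L}.$$
For $k>LN$, exponential decay of correlations bounds the covariance in absolute value by $Ch^{-2}\delta^k\le Cp\,\delta^{k/2}$. ∎

### 5.2. Anosov diffeomorphisms

**16. Theorem.** *Let $T$ be a $C^\infty$ Anosov diffeomorphism of $\mathbb T^2$ that preserves Lebesgue measure. Let $X_0$ be uniform and $X_j=T^jX_0$. For $0<r\le1$, the optimal exponent for $r$-Hölder observables is $x^{(2+2r)/(2+r)}$.*

*Proof.* We use the following standard facts from [Bo] and [KH, §19.1]. The unstable bundle is $C^1$, so $\varphi=-\ln\|DT|_{E^u}\|$ is Lipschitz. A fine Markov partition gives a coding $\pi$ by a mixing two-sided subshift, also denoted by $T$. Lebesgue measure is the image of the Gibbs measure $\mu$ of $\varphi\circ\pi$, whose pressure is zero. Correlations of Hölder functions decay exponentially.

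Thus $\mu[x_0\dots x_m]\asymp\|DT^m|_{E^u(\pi x)}\|^{-1}$. By area preservation, this is also comparable to $\|DT^m|_{E^s(\pi x)}\|$. Suppose that $x_i=y_i$ for $-m\le i\le m'$. Join $\pi x$ to $\pi y$ by an unstable arc and a stable arc, through the point with the past of $x$ and the future of $y$. Bounded distortion along these arcs gives
$$\operatorname{dist}(\pi x,\pi y)\le C\big(\mu[x_{-m}\dots x_0]+\mu[x_0\dots x_{m'}]\big).\tag{5.3}$$

*Upper bound.* We follow the proof of Sinai's lemma, keeping track of (5.3). Identify $f_j$ with $f_j\circ\pi$. Let $x^*$ be obtained from $x$ by replacing its negative coordinates with an admissible past that depends only on $x_0$. The functions
$$U_j(x)=\sum_{k\ge0}\big(f_{j+k}(T^kx)-f_{j+k}(T^kx^*)\big)$$
are uniformly bounded. The function $f_j^+=f_j-U_j+U_{j+1}\circ T$ is given by
$$f_j^+(x)=f_j(x^*)+\sum_{k\ge0}\big(f_{j+k+1}(T^{k+1}x^*)-f_{j+k+1}(T^k(Tx)^*)\big),$$
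so it depends only on the nonnegative coordinates.

Let $x$ and $y$ agree in coordinates $0,\dots,N$, and put $m_k=\mu[x_0\dots x_k]$. By (5.3), $f_j(x^*)-f_j(y^*)=O(m_N^r)$. The terms with $k\ge N$ also sum to $O(m_N^r)$, both at $x$ and at $y$. For $k<N$, the $k$-th term is $O(m_k^r)$ at each of the two points, and its two values differ by $O((m_N/m_k)^r)$.

Use the second bound until the first $k$ with $m_k\le\sqrt{m_N}$, and the first bound from then on. Since $m_{k+i}\le C\gamma^im_k$, both sums are geometric, and
$$|f_j^+(x)-f_j^+(y)|\le Cm_N^{r/2}.$$
So $(f_j^+)$ is bounded in $\mathcal H_{2/r}$. The same argument replaces $\varphi\circ\pi$ by a cohomologous potential in $\mathcal H_{2/r}$. The centered sums of $f_j$ and of $f_j^+$ differ by a bounded amount, as Assumption 2 allows. Lemma 14 and Theorem 5 now apply with $a=2/r$.

*Lower bound.* Choose a periodic orbit $z_j=T^jz_0$ that avoids the boundaries of the partition. Let $m_0$ be its period and $\pm\beta$ its Lyapunov exponents. Cylinders of length $N$ along its itinerary have measure $\asymp e^{-\beta N}$.

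In a norm adapted to the eigenvectors of $DT^{m_0}(z_j)$, the maps $T^{\pm m_0}$ multiply a small distance $t$ from $z_j$ by at most $e^{\beta m_0}(1+Ct)$. Hence, for $\varepsilon=ce^{-\beta N}$ with $c$ small, the ball of radius $\varepsilon$ about $z_j$ follows the itinerary of $z_j$ at times $-N,\dots,N$.

Take $b_j=(1-\operatorname{dist}(\cdot,z_j)/\varepsilon)_+$, $p=\varepsilon^2$ and $h=\varepsilon^r/2$, with $u\asymp\varepsilon^{-2-r}$. Each $b_j$ is dominated by the indicator of a cylinder of length $2N+1$ along the itinerary, which has measure $\asymp p$. So (4.1) follows exactly as in Theorem 15.

The event in (4.2) occurs if $X_m$ is within $\frac12\varepsilon\|DT\|_\infty^{-\ell}$ of $z_m$. Also $1/(h^2p)\asymp u^{(2+2r)/(2+r)}$. This gives (4.3). ∎

## 6. Examples: sequential expanding maps and Markov chains

### 6.1. Expanding maps of the torus

Let $T_j:\mathbb T^d\to\mathbb T^d$ be $C^1$ maps with $\|DT_j(x)^{-1}\|\le\gamma<1$ for all $j$ and $x$. Let $X_0$ be uniform and $X_{j+1}=T_jX_j$. For a function with a holomorphic extension to the strip $\{|\operatorname{Im}z|<\tau\}$, write $\|g\|_\tau$ for the supremum of $|g|$ there.

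**17. Theorem.** *The following hold for every such sequence of maps.*

*(i) Let $r>0$ and $\sup_j\|DT_j\|_{C^r}<\infty$. The optimal exponent for $C^r$ observables is $x^{(d+2r)/(d+r)}$.*

*(ii) Let $\tau>0$ and $\sup_j\|DT_j\|_\tau<\infty$. The optimal exponent for observables bounded in $\|\cdot\|_\tau$ is $x^2/\ln^d(e+x)$.*

*(iii) Let $d=1$ and $\sup_j\|DT_j\|_{C^1}<\infty$. The optimal exponent for observables of bounded variation is $x$.*

*Proof.* Let $\mathcal L_jg(x)=\sum_{T_jy=x}g(y)/|\det DT_j(y)|$ and $\mathcal L_j^k=\mathcal L_{j+k-1}\cdots\mathcal L_j$. Then $\mu_j$ has density $\varrho_j=\mathcal L_0^j1$, and $P_jg=\mathcal L_j(\varrho_jg)/\varrho_{j+1}$. Put $\alpha=\min(r,1)$ in case (i) and $\alpha=1$ otherwise. Let $[g]_\alpha$ be the Hölder constant of $g$, and let $\|g\|=\sup|g|+[g]_\alpha$.

**Step 1: Assumption 2.** This is known (see [CR, DH2]). We recall a short proof by the coupling argument of [KKM].

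Let $\mathcal C_b$ be the set of positive probability densities with $[\ln g]_\alpha\le b$. Pairing preimages gives $\mathcal L_j\mathcal C_b\subset\mathcal C_{b'}$ with $b'=\gamma^\alpha b+C$. Fix $b$ so large that $b'<b$. The elements of $\mathcal C_b$ are bounded in $\|\cdot\|$ and bounded away from zero. In particular, this holds for all $\mathcal L_j^k1$.

For a small $\eta>0$, the map $g\mapsto(g-\eta)/(1-\eta)$ sends $\mathcal C_{b'}$ into $\mathcal C_b$. So $\mathcal L_j$ maps a difference of two elements of $\mathcal C_b$ to $1-\eta$ times another such difference. Every small real $g$ of integral zero is such a difference, namely $(1+g)-1$. Therefore
$$\|\mathcal L_j^kg\|\le C\delta^k\|g\|\qquad\text{if }\textstyle\int g=0,\tag{6.1}$$
with $\delta=1-\eta$. This implies (2.1).

In case (iii) we also need (2.1) for the norm $\sup|g|+\operatorname{var}g$. Averaging $g$ over intervals of length $\delta^{k/2}$ and applying (6.1) gives $\|\mathcal L_j^kg\|_{L^1}\le C\delta^{k/2}\operatorname{var}g$ when $\int g=0$. The Lasota–Yorke inequality $\operatorname{var}\mathcal L_jg\le\gamma\operatorname{var}g+C\|g\|_{L^1}$ then gives exponential decay of the variation. Theorem 5(i) proves the upper bound in (iii).

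**Step 2: regularity of the martingale differences.** We have $\xi_j=g_j(X_j)$, where $g_j=\bar f_j+u_j-u_{j+1}\circ T_j$. We claim that the $g_j$ are bounded in $C^r$ in case (i), and bounded on a fixed strip in case (ii). For $r\le1$ we only need the bound $\|g_j\|\le C$, which follows from Step 1.

Let $r>1$. Write $\mathcal L_j^kg=\sum_\zeta|\det D\zeta|\,g\circ\zeta$, where $\zeta$ runs over the inverse branches, and differentiate. The terms of top order in $g$ contribute at most $C\gamma^{kr}\|g\|_{C^r}\sup\mathcal L_j^k1$ to the $C^r$ norm. The other terms contribute at most $C_k\|g\|_{C^{\lceil r\rceil-1}}$. Fix $k$ large and interpolate the latter norm between $C^0$ and $C^r$. With $\|\cdot\|'=\|\cdot\|_{C^r}$, we obtain
$$\|\mathcal L_jg\|'\le C\|g\|',\qquad\|\mathcal L_j^kg\|'\le\tfrac12\|g\|'+C\sup|g|.\tag{6.2}$$

In case (ii) we use the three lines inequality
$$\|g\|_{t\tau'}\le\big(\sup_{\mathbb T^d}|g|\big)^{1-t}\|g\|_{\tau'}^t\qquad(0<t\le1).\tag{6.3}$$
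Fix $\gamma'\in(\gamma,1)$. By the inverse function theorem, for small $\tau_1$ the inverse branches of all $T_j$ extend to the strip of width $\tau_1/\gamma'$, with derivatives of norm at most $\gamma'$. They map it into the strip of width $\tau_1$. Hence $\|\mathcal L_jg\|_{\tau_1/\gamma'}\le C\|g\|_{\tau_1}$. Now (6.3) and Young's inequality give (6.2) with $k=1$ and $\|\cdot\|'=\|\cdot\|_{\tau_1}$.

In both cases,
$$\varrho_{j+1}=\mathcal L_j\varrho_j,\qquad\varrho_{j+1}u_{j+1}=\mathcal L_j(\varrho_ju_j+\varrho_j\bar f_j),$$
and all these functions are uniformly bounded on $\mathbb T^d$. So (6.2) bounds first $\|\varrho_j\|'$ and then $\|\varrho_ju_j\|'$. Since $\varrho_j\ge c$, we can divide by $\varrho_j$ and compose with $T_j$, after shrinking the strip in case (ii). This proves the claim.

**Step 3: Assumption 3.** Put $\mathcal N(t)=(1+t)^{1/r}$ in case (i) and $\mathcal N(t)=\ln(e+t)$ in case (ii). With $N=\mathcal N(1/h_j)$, we have
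$$\|g_j\|\le Ch_jN^\alpha.\tag{6.4}$$
For $r\le1$, this follows from $\|g_j\|\le C$. For $r>1$, it follows from the interpolation inequality $\|g\|_{C^1}\le C(\sup|g|)^{1-1/r}\|g\|_{C^r}^{1/r}$. In case (ii), taking $t=1/N$ in (6.3) bounds $g_j$ by $Ch_j$ on a strip of width $c/N$, and Cauchy's estimate gives (6.4).

By (6.4), $|g_j|\ge h_j/2$ on a ball of radius $c/N$. Therefore
$$h_j^2\le CN^dv_j,\qquad\|w_j\|=\|P_j(g_j^2)\|\le Ch_j^2N^2\le CN^{d+2}v_j.$$
So Assumption 3 holds with $D=\mathcal N^d$. Theorem 5 and Remark 6 give the upper bounds in (i) and (ii).

**Step 4: lower bounds.** Fix any orbit $y_{j+1}=T_jy_j$. Let $b_j=\Psi_N(\cdot-y_j)$ and $p=N^{-d}$, where
$$\Psi_N(x)=\prod_{i=1}^d\Big(\frac{\sin\pi Nx_i}{N\sin\pi x_i}\Big)^2$$
is the Fejér kernel normalized to have maximum $1$. Its Fourier coefficients are nonnegative, sum to $1$, and vanish outside $(-N,N)^d$. Moreover, $\int\Psi_N=N^{-d}$, and $\Psi_N\ge1/2$ on a ball of radius $c/N$ about $0$. This gives the first two conditions in (4.1).

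For the covariance condition we show that, uniformly in $N$,
$$\sup|P_j^kb_j-\mu_j(b_j)|\le C\delta^{k/2}.\tag{6.5}$$
Put $R=\delta^{-k/2}$. If $N\le R$, then (6.5) follows from (2.1) and $\|b_j\|\le CN$. If $N>R$, then $\Psi_N(x)\le\min(1,(2R|x_1|)^{-2})$ for $|x_1|\le1/2$. This majorant has integral $O(1/R)$ and norm $O(R)$. By positivity and (2.1), both $P_j^kb_j$ and $\mu_j(b_j)$ lie in $[0,C/R+CR\delta^k]$, which proves (6.5). Consequently,
$$|\operatorname{Cov}(Y_j,Y_{j+k})|\le C\delta^{k/2}\,\mathbb EY_{j+k}.\tag{6.6}$$

Let $L=\sup_j\|DT_j\|_\infty$. The event in (4.2) occurs if $X_m$ is within $cN^{-1}L^{-\ell}$ of $y_m$, so it has probability at least $cpL^{-d\ell}$. It remains to choose $h$, and then $N$ with $1/(hp)\asymp u$.

- In case (i), Bernstein's inequality for trigonometric polynomials gives $\|\Psi_N\|_{C^r}\le CN^r$. Take $h=cN^{-r}$. Then $u\asymp N^{d+r}$ and $1/(h^2p)\asymp u^{(d+2r)/(d+r)}$.
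- In case (ii), $\|\Psi_N\|_\tau\le e^{2\pi d\tau N}$. Take $h=e^{-2\pi d\tau N}$. Then $N\asymp\ln u$ and $1/(h^2p)\asymp u^2/\ln^du$.
- In case (iii), Bernstein's inequality in $L^1$ gives $\operatorname{var}\Psi_N\le2\pi$. Take $h=c$. Then $1/(h^2p)\asymp u$.

In each case (4.3) holds, and Proposition 13 completes the proof. ∎

### 6.2. Polynomially growing variances

**18. Theorem.** *In the setting of Theorem 17(i), let $q=(d+2r)/(d+r)$ and $0<\kappa<1$. For the class of $C^r$-bounded sequences with $\liminf\sigma_n^2/n^\kappa>0$, the optimal exponent is $x^{q_\kappa}$, where*
$$\frac1{q_\kappa}=\frac\kappa2+\frac{1-\kappa}q.$$
*A single sequence, with $\sigma_n^2\asymp n^\kappa$, satisfies Definition 1(b) for all $\Omega$ at once.*

*Proof.* By Step 3 above, $h_j\le Cv_j^{1-1/q}$. Hölder's inequality gives $|M|\le Cn^{1/q}V^{1-1/q}$. When $\sigma_n\ge1$ we have $n\le C\sigma_n^{2/\kappa}$, and hence
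$$|W_n|\le x_n:=C\sigma_n^{2/(\kappa q_\kappa)}.$$
For $1\le|x|\le x_n$ we thus have $\sigma_n\ge c|x|^{\kappa q_\kappa/2}$. Since $q+(2-q)\kappa q_\kappa/2=q_\kappa$,
$$\sigma_n^2I(|x|/\sigma_n)\asymp\min\big(x^2,\sigma_n^{2-q}|x|^q\big)\ge c|x|^{q_\kappa}.$$
So (2.4) gives the upper bound for $|x|\le x_n$. For $|x|>x_n\ge\sigma_n$, the error equals $1-\Phi(|x|)\le C\sigma_n^{-1}e^{-x^2/4}$.

For the lower bound, fix a large $N_*$ and take
$$N_j=\big\lceil N_*(j+1)^{(1-\kappa)/(d+2r)}\big\rceil,\qquad f_j=N_j^{-r}\Psi_{N_j}(\cdot-y_j).$$
Estimate (6.6) still holds, since (6.5) is uniform in $N$. It gives (4.1) with the nonincreasing sequence $p_j=N_j^{-d}$. By Lemma 11, $\sigma_n^2\asymp\sum_{j<n}N_j^{-d-2r}\asymp n^\kappa$.

With probability at least $e^{-Cn}$, the point $X_0$ is within $cN_n^{-1}L^{-n}$ of $y_0$. On this event,
$$W_n\ge cn^{-\kappa/2}\sum_{j<n}N_j^{-r}\ge c'n^{1/q_\kappa}.$$
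For each large $x$, a suitable $n\asymp x^{q_\kappa}$ therefore gives $\mathbb P(W_n>x)\ge\exp(-Cx^{q_\kappa})$. The Gaussian tail is negligible in comparison, as $q_\kappa<2$. So every $\Omega$ that is admissible for this sequence is $O(x^{q_\kappa})$. ∎

### 6.3. Uniformly elliptic Markov chains

We use the setting of [H, §5.1]. Let $(Y_i)_{i\ge1}$ be a Markov chain with transition densities with respect to probability measures $\mathfrak m_i$. Suppose that, for some $\varepsilon_0>0$, the one-step densities are at most $1/\varepsilon_0$ and the two-step densities are at least $\varepsilon_0$. Let $S_n$ be the centered sum of $f_i(Y_i,Y_{i+1})$ over $1\le i\le n$, where the $f_i$ are uniformly bounded.

**19. Theorem.** *For some $c>0$, the function $cx\ln(1+x)$ is admissible. If the $Y_i$ are independent and uniform on $[0,1]$, then $x\ln(1+x)$ is the optimal exponent for bounded functionals.*

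*Proof.* Put $X_j=(Y_{n-j},Y_{n-j+1})$ for $j<n$ and $X_n=Y_1$, and use the supremum norm. Every two steps of the chain contract oscillations by the factor $1-\varepsilon_0$, so Assumption 2 holds.

Let $i=n-j\ge4$. Then $\xi_j$ is a function of $(Y_{i-1},Y_i,Y_{i+1})$, and $\mathcal F_{j+4}=\sigma(Y_1,\dots,Y_{i-3})$. The law of $Y_{i-1}$ and its conditional law given $\mathcal F_{j+4}$ both have densities in $[\varepsilon_0,1/\varepsilon_0]$. Hence $\mathbb E[\xi_j^2\mid\mathcal F_{j+4}]\le\varepsilon_0^{-2}v_j$. For $i<4$ this holds because $\mathcal F_{j+4}$ is trivial. Theorem 5(iii) gives the upper bound.

In the independent case, apply Proposition 13 to functionals of one variable, with $h=1$, $p=1/u$ and $b_j=1_{[0,p]}$. Condition (4.1) and Assumption 12(b) are immediate. The probability in (4.2) is $p^\ell\ge\exp(-C\ell pI(u))$, since $I(u)\asymp u\ln(1+u)$. ∎
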